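# Goal reaching without a computable convergence bound or a computable Lyapunov critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform goal reaching guarantees in reinforcement learning start from a $\mathcal{KL}$ bound on the trajectories of a basis policy. Such a bound may in principle decay as slowly as the inverse of the busy beaver function. We ask whether an ordinary environment can force this, and show that it can. We construct finitely many quadratic maps of the nine-dimensional cube, with rational coefficients, such that choosing among them at random stabilizes a face of the cube with every confidence below one. The mean distance to this goal is at most $10/\sqrt t$. Yet almost every trajectory converges more slowly than every computable rate, and no computable function or standard neural network is a Lyapunov function. We determine exactly how slow convergence can be: the possible settling times are those bounded by functions computable from the halting problem. Deciding uniform goal reaching in such environments is $\Pi^0_3$-complete. None of these effects occurs in deterministic closed loops.

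## 1 Background and problem statement

We work with a controlled Markov chain

$$(\mathbb S,\mathbb A,p),\tag{1}$$

where:

1. $\mathbb S=[0,1]^n$ is the *state space*, equipped with the maximum norm;
2. $\mathbb A$ is the *action space*;
3. $p$ is the *transition kernel*. It need not have a density, so a deterministic environment $S_{t+1}=F_{A_t}(S_t)$ under a randomized policy is included.

The *goal* is a non-empty compact set $\mathbb G\subset\mathbb S$, and $d_{\mathbb G}(s)$ is the distance from $s$ to it. Call $\beta\in\mathcal{KL}$ an *$\eta$-envelope* of a policy $\pi$ if

$$\forall s_0\in\mathbb S\quad \mathbb P\big[\forall t\ge0\ \ d_{\mathbb G}(S_t)\le\beta(d_{\mathbb G}(s_0),t)\ \big|\ A_t\sim\pi\big]\ge1-\eta.\tag{2}$$

Call $\pi$ *uniformly goal reaching* if it has an $\eta$-envelope for every $\eta\in(0,1)$. In control terms, $\mathbb G$ is uniformly globally asymptotically stable in probability.

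Osinenko et al. (2024) derive the overshoot and reaching time bounds of their agent from an envelope of the basis policy. In their appendix they point out that a $\mathcal{KL}$ function could be built from the busy beaver function, and they introduce "tractable" families of envelopes to set such cases aside. That observation concerns the function class only, since a fast system has slow envelopes too. It leaves the following question.

> Can a policy in a finitely described environment be uniformly goal reaching while *all* of its envelopes are uncomputably slow? If so, how slow can they be forced to be?

We measure slowness by

$$N_j:=\#\{t\ge0: d_{\mathbb G}(S_t)>2^{-j}\}.$$

The time from which the state stays within $2^{-j}$ of the goal is at least $N_j$.

A function $f:\mathbb N\to\mathbb N$ is *limit computable* if $f(j)=\lim_i\tilde f(j,i)$ for a computable integer-valued $\tilde f$. Equivalently, $f$ is computable with an oracle for the halting problem (Shoenfield 1959). The busy beaver function is limit computable and eventually exceeds every computable function (Radó 1962).

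### 1.1 Contribution

We answer both parts of the question. Every limit computable function is a lower bound on $N_j$ in some quadratic environment of dimension nine (Theorem 1). In every computable, uniformly goal reaching closed loop, some limit computable function is an upper bound (Theorem 2).

We then show that envelopes can be computed exactly when a computable Lyapunov function exists (Theorem 3). This gives a polynomial stochastic system that has a continuous Lyapunov function but no computable one (Corollary 1). Finally, we locate the verification of uniform goal reaching in the arithmetical hierarchy (Theorem 4).

## 2 Related work

Envelopes as in (2) also underlie later policy switching schemes (Bolychev et al. 2025, 2026; Malaniya et al. 2025). Osinenko and Yaremenko (2025) build stochastic Lyapunov functions from tractable envelopes. These works take the envelope as given. Converse theorems for asymptotic stability in probability (Teel et al. 2014) provide Lyapunov functions but do not address their computability.

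Several results exclude *polynomial* Lyapunov functions for polynomial systems (Ahmadi et al. 2011; Liu and Fitzsimmons 2026; Zhao et al. 2026). The closest stochastic result we know is by Kordabad et al. (2025). They give a polynomial system whose almost sure reachability has no polynomial certificate, although it has one involving a logarithm. For stability in probability, Corollary 1 excludes all computable certificates.

Stability is undecidable for saturated linear systems (Blondel et al. 2001) and for polynomial vector fields (Korda 2026; Shevchenko et al. 2026). Gamarnik (2002) proved related results for constrained random walks. Undecidability is a property of a family of systems, and is compatible with each stable member having a computable certificate. Our Corollary 1 concerns a single system. For probabilistic programs, Kaminski and Katoen (2015) showed that finite expected running time on all inputs is $\Pi^0_3$-complete.

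Uncomputable convergence rates go back to Specker (1949), and V'yugin (1998) found them in ergodic averages. With an arbitrary computable kernel, halting times can be written into the transition probabilities by hand. Here they must emerge from finitely many quadratic maps, and stability must hold from every initial state. In the opposite direction, non-degenerate noise tends to restore computability (Braverman et al. 2012).

Our construction uses four classical devices: the word equations of Post (1946), their numerical encoding as in Paterson (1970), division by repeated squaring (Goldschmidt 1964), and the power tails of random products (Kesten 1973).

## 3 Suggested approach

The distance to the goal will be $\max\{x,e\}$. The coordinate $x$ is a clock that decays like $1/t$. The coordinate $e$ is usually of the same order, but makes occasional excursions.

Slightly less than half of the time, the policy picks a letter of a finite alphabet $\Sigma$. Consecutive letters form a word $w$, which the environment treats as a guess at a halting computation on an input $j(w)$. It evaluates a residual $Q(w)>0$, which is far smaller for a correct guess than for any wrong guess of the same length.

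The rest of the time, the policy picks a further action $\star$. Each $\star$ nearly doubles $e$, up to a ceiling of $2^{-j(w)}x/(x+Q(w))$. An excursion of fixed size at time $t$ thus needs about $\log_2t$ consecutive stars. This has probability about $t^{\alpha-1}$ for a small $\alpha>0$. The ceiling permits the excursion only while $t\lesssim1/Q(w)$.

The word $w$ therefore causes about $\mathbb P[w]\,Q(w)^{-\alpha}$ excursions. We choose the parameters so that this number is summable over all wrong guesses, but exponentially large in $|w|$ for a correct one.

The listing below gives the environment. The affine maps $\Phi_\sigma$, the quadratic function $\Delta$, the point $y^\circ$, the letter $\sigma_0$ and the integer $K$ are specified in Section A.2.

---

**Environment 1.** The state is $s=(x,e,b,c,z,y)\in[0,1]^5\times[0,1]^4$. The actions are $\mathbb A=\Sigma\cup\{\star\}$. The goal is $\mathbb G=\{x=e=0\}$.

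| Next value | Action $\sigma\in\Sigma$ | Action $\star$ |
|---|---|---|
| $x'$ | $x(1-x)$ | $x(1-x)$ |
| $y'$ | $\Phi_\sigma(y)$ | $y^\circ$ |
| $z'$ | $2^{-K}z$ | $1$ |
| $c'$ | $c/2$ if $\sigma=\sigma_0$, otherwise $c$ | $1$ |
| $e'$ | $c'x/3$ | $e(1+b-e)$ |
| $b'$ | $1-\big(x+z'+\Delta(y')\big)/3$ | $b^2$ |

---

The main result is as follows. The proofs are in the Technical appendix.

**Theorem 1.** *Let $f$ be limit computable. There are finitely many maps $F_a:[0,1]^9\to[0,1]^9$, $a\in\mathbb A$, of degree at most two with rational coefficients, a rational distribution $\pi_0$ on $\mathbb A$, and a number $\rho>0$ with the following property.*

*Let $\mathbb G$ be the face on which the first two coordinates vanish. Let $\pi$ be any policy, possibly history dependent, whose action probabilities always lie within $\rho$ of those of $\pi_0$. Then:*

1. *$\pi$ is uniformly goal reaching;*
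2. *$\mathbb E[d_{\mathbb G}(S_t)]\le10/\sqrt t$ for all $s_0$ and all $t\ge1$;*
3. *if the first coordinate of $s_0$ lies in $(0,1)$, then almost surely $N_j\ge f(j)$ for all large $j$.*

Nothing slower is possible, even in the much larger class of computable closed loops (Definition 1 in the appendix).

**Theorem 2.** *Let a computable closed loop be uniformly goal reaching. There is a limit computable $f$ such that, from every $s_0$, almost surely for all large $j$,*

$$\forall t\ge f(j)\quad d_{\mathbb G}(S_t)\le2^{-j}.$$

*In particular, $N_j\le f(j)$ for all large $j$.*

**Remark 1.** One may regard the elements of $\mathbb A$ as disturbances and let the agent choose their distribution within $\rho$ of $\pi_0$. In that decision process, the conclusions of Theorem 1 hold for *every* policy.

**Remark 2.** Osinenko et al. (2024) use a vector space of states and a compact neighborhood of the origin as the goal. To obtain this format, translate the cube to $[1,2]^2\times[0,1]^7$, precede each map by coordinatewise clipping onto it, and take $\mathbb G=[-1,1]^9$. Clipping does not increase the distance to the goal, so Theorem 1 carries over, with claim 3 for the translated initial states.

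**Remark 3.** The goal can be made a single point at the price of rational maps. The map $\Psi(s)=(x,e,(x+e)(b,c,z,y))$ collapses the invariant set $\mathbb G$ to the origin and is injective elsewhere. It satisfies $d_{\mathbb G}\le\|\Psi\|\le2d_{\mathbb G}$. The $F_a$ therefore descend to continuous maps of $\Psi(\mathbb S)$ that are rational away from the origin.

## 4 Consequences for critics and verification

Osinenko et al. (2024) confine the negated critic between two $\mathcal K_\infty$ functions, for instance two quadratics. We use a weaker requirement.

A measurable $\Lambda:\mathbb S\to\mathbb R_{\ge0}$ is *computably sandwiched* if there is a computable $\mu:\mathbb N\to\mathbb N$ such that, for all $i$ and $s$,

$$d_{\mathbb G}(s)\ge2^{-i}\Rightarrow\Lambda(s)\ge2^{-\mu(i)},\qquad d_{\mathbb G}(s)\le2^{-\mu(i)}\Rightarrow\Lambda(s)\le2^{-i}.\tag{3}$$

This holds whenever $\kappa_{\rm low}(d_{\mathbb G})\le\Lambda\le\kappa_{\rm up}(d_{\mathbb G})$ with computable $\kappa_{\rm low},\kappa_{\rm up}\in\mathcal K_\infty$. The function $\Lambda$ itself need not be computable or continuous.

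**Theorem 3.** *For a computable, uniformly goal reaching closed loop, the following are equivalent.*

1. *An algorithm turns each rational $\eta\in(0,1)$ into a program for an $\eta$-envelope.*
2. *There are a computable $\Lambda\ge0$ vanishing exactly on $\mathbb G$ and a computable $\kappa\in\mathcal K_\infty$ such that $\mathbb E_s[\Lambda(S_1)]=\Lambda(s)-\kappa(d_{\mathbb G}(s))$ for all $s$.*
3. *Some computably sandwiched $\Lambda$ satisfies $\mathbb E_s[\Lambda(S_1)]\le\Lambda(s)$ for all $s$ in a neighborhood of $\mathbb G$.*

*All three hold if the closed loop is deterministic. In every case, claim 2 holds with "continuous" in place of "computable".*

**Corollary 1.** *Take the busy beaver function as $f$ in Theorem 1 and apply $\pi_0$. Let the first coordinate of $s_0$ lie in $(0,1)$.*

1. *Almost surely, there is no constant $C$ and computable non-increasing $\gamma(t)\to0$ such that $d_{\mathbb G}(S_t)\le C\gamma(t)$ for all $t$. In particular, there is no computable $\eta$-envelope for any $\eta<1$.*
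2. *No computably sandwiched $\Lambda$ satisfies $\mathbb E_s[\Lambda(S_1)]\le\Lambda(s)$ near $\mathbb G$. Neither does any computable $\Lambda\ge0$ vanishing exactly on $\mathbb G$.*
3. *For every computable $\kappa\in\mathcal K_\infty$, the reward $-\kappa(d_{\mathbb G})$ has undiscounted return $-\infty$ almost surely.*

**Remark 4.** The fixed-asymptotic tractable families of Osinenko et al. (2024) consist of bounds $\kappa[\vartheta](v)\,\xi(\exp(-\lambda t))$ with a fixed profile $\xi\in\mathcal K_\infty$. The parameters may depend on the outcome. By claim 1, if $\xi$ is computable, the probability that some member of the family bounds the trajectory is zero.

**Remark 5.** Claim 2 also covers networks with uncomputable weights. Every univariate function definable, with real parameters, in the real exponential field is eventually bounded by an iterate of $\exp$ (van den Dries and Miller 1994). Let $\Lambda\ge0$ be continuous and definable, and let it vanish exactly on $\mathbb G$. Applying the bound to

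$$r\mapsto1/\min\{\Lambda(s): d_{\mathbb G}(s)\ge1/r\}\quad\text{and}\quad r\mapsto1/\min\{d_{\mathbb G}(s):\Lambda(s)\ge1/r\}$$

gives (3). So no feedforward network with polynomial, ReLU, sigmoid, tanh or softplus activations is a Lyapunov function for this system, whatever its size and weights.

**Theorem 4.** *Consider the following problem. The input is a finite list of maps $[0,1]^9\to[0,1]^9$ of degree at most two with rational coefficients, and a rational distribution $\pi_0$ on the list. The question is whether $\pi_0$ is uniformly goal reaching for the face $\mathbb G$ of Theorem 1.*

*This problem is $\Pi^0_3$-complete. It remains hard on instances satisfying $\mathbb E[d_{\mathbb G}(S_t)]\le10/\sqrt t$. For a single map, it lies in $\Pi^0_2$.*

### 4.1 Limitations

Environment 1 has no transition density. Some degeneracy is unavoidable, by the following consequence of classical compact operator theory.

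**Proposition 1.** *Let a time-homogeneous Markov closed loop on $[0,1]^n$ be uniformly goal reaching and have a bounded transition density. There are $C>0$ and $\lambda<1$ such that $\mathbb P_s[\exists t\ge T\ S_t\notin\mathbb G]\le C\lambda^T$ for all $s$ and $T$.*

We do not treat unbounded densities. We do not know whether polynomial maps suffice when the goal is a single point, and we have not minimized the dimension or the number of actions. The example is a worst case and makes no claim about typical benchmarks.

## 5 Conclusion

Busy beaver convergence bounds can be forced by a quadratic environment under a state-independent random policy, even while the mean distance to the goal decays polynomially. The halting problem marks the exact limit of this slowness. For stochastic systems, the existence of a computable envelope or Lyapunov critic is thus a real assumption. For deterministic computable systems on a cube, it follows from stability.

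# Technical appendix

## A Formal analysis of the approach

We write $\mathbb N=\{0,1,\dots\}$, $v^+=\max\{v,0\}$ and $d=d_{\mathbb G}$. Note that $d\le1$. A subscript on $\mathbb P$ or $\mathbb E$ gives the initial state. The length of a word $w$ is $|w|$. A *morphism* is a map between sets of words that respects concatenation.

### A.1 Recalls and definitions

A function $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is in $\mathcal K$ if it is continuous, strictly increasing and vanishes at zero. It is in $\mathcal K_\infty$ if it is also unbounded. A continuous $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for each $t$ and $\beta(v,\cdot)$ strictly decreases to zero for each $v>0$.

A real function is *computable* if an algorithm, given $i$ and a bounded rational box in its domain, outputs a rational polynomial that is within $2^{-i}$ of it on that box. Maxima and minima of computable functions over a cube can be computed to any precision. Strict inequalities between them are therefore *semi-decidable*: when one is true, a finite computation confirms it.

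**Definition 1.** A *computable closed loop* is a time-homogeneous Markov chain on $\mathbb S$ together with a goal such that:

- $d$ is computable;
- an algorithm turns a horizon $H$ and a program for $\psi:\mathbb S^{H+1}\to\mathbb R$ into a program for $s\mapsto\mathbb E_s[\psi(S_0,\dots,S_H)]$.

This covers finitely many computable maps chosen with computable probabilities. It also covers computable maps driven by independent uniform noise.

For $h>0$ and an integer $T\ge1$, put

$$R(h,T):=\sup_{s_0}\ \mathbb P_{s_0}\big[\exists t:\ d(S_t)>h\ \text{ and }\ (t\ge T\text{ or }d(s_0)<1/T)\big].\tag{A.1}$$

This quantity is non-increasing in both arguments.

**Lemma 1.** *A policy is uniformly goal reaching if and only if $R(h,T)\to0$ as $T\to\infty$ for each $h>0$. If $R(2^{-i},T_i)\le\eta2^{-i}$ for all $i\ge1$, then an $\eta$-envelope is given by*

$$\beta(v,t)=v\exp(-t)+\sum_{i\ge1}2^{2-i}\,\frac{\min\{1,T_iv\}}{1+t/T_i}.\tag{A.2}$$

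**Proof.** Let $\beta$ be an $\eta$-envelope. For large $T$ we have $\beta(1,T)<h$ and $\beta(1/T,0)<h$, and then $R(h,T)\le\eta$.

Conversely, the series in (A.2) converges uniformly, so (A.2) defines a $\mathcal{KL}$ function. Fix $s_0$. Outside an event of probability at most $\eta$, for all $i$ and $t$, the inequality $d(S_t)>2^{-i}$ implies $t<T_i$ and $d(s_0)\ge1/T_i$. If $d(S_t)\in(2^{-i},2^{1-i}]$, the $i$-th term of the series at $(d(s_0),t)$ is then at least $2^{1-i}$. ∎

### A.2 Construction of the environment

Fix a computably enumerable set $W\subset\mathbb N^2$. Its *sections* are $W_j=\{m:(j,m)\in W\}$.

**Lemma 2.** *From a program enumerating $W$ one can construct finite alphabets $\Sigma,\Gamma$, a letter $\sigma_0\in\Sigma$, morphisms $g_1,\dots,g_4:\Sigma^*\to\Gamma^*$ and letters $u_1,u_2,v_1,v_2\in\Gamma$ with the following property. The solutions $w\in\Sigma^*$ of*

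$$u_1\,g_1(w)=g_2(w)\,v_1,\qquad u_2\,g_3(w)=g_4(w)\,v_2\tag{A.3}$$

*are in bijection with $W$. The solution corresponding to $(j,m)$ contains $\sigma_0$ exactly $j$ times and has length greater than $j+m$.*

**Proof.** A queue automaton has finitely many transitions. A transition $\sigma$ has a source state $\mathrm{src}(\sigma)$ and a target state $\mathrm{tgt}(\sigma)$. It removes a word $\mathrm{rd}(\sigma)$ of length at most one from the front of the queue, and appends a word $\mathrm{wr}(\sigma)$.

Every computably enumerable language is accepted by a deterministic queue automaton that starts with the input and an end symbol in its queue, reads one symbol per step, and accepts by entering a state $q_{\rm acc}$ without outgoing transitions. This is the standard simulation that rotates a Turing tape through the queue (see Manna 1974, on Post machines). Take such an automaton $\mathcal M$ for $\{1^j01^m:(j,m)\in W\}$.

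Add a new symbol $\diamond$, new states $q_{\rm in},q',q'',q_{\rm out}$, and the following transitions.

- Four transitions read nothing. They are a loop $\sigma_0$ at $q_{\rm in}$ writing $1$, a step $q_{\rm in}\to q'$ writing $0$, a loop at $q'$ writing $1$, and a step from $q'$ to the initial state of $\mathcal M$ writing the end symbol.
- Each non-accepting state of $\mathcal M$ gets a loop that reads and writes $\diamond$.
- The states $q_{\rm acc}$ and $q''$ get loops that read any symbol other than $\diamond$ and write nothing. Steps $q_{\rm acc}\to q''$ and $q''\to q_{\rm out}$ read and write $\diamond$.

Start in $q_{\rm in}$ with queue $\diamond$. The queue always contains exactly one $\diamond$, so it is never empty. The automaton first chooses $(j,m)$. It then deterministically simulates $\mathcal M$ and, upon acceptance, erases everything except $\diamond$. Thus the runs from $(q_{\rm in},\diamond)$ to $(q_{\rm out},\diamond)$ are in bijection with $W$, with the stated length and count of $\sigma_0$.

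Let $\Sigma$ be the set of transitions. Every such run $w$ satisfies

$$q_{\rm in}\,\mathrm{tgt}(w)=\mathrm{src}(w)\,q_{\rm out},\qquad \diamond\,\mathrm{wr}(w)=\mathrm{rd}(w)\,\diamond .$$

We take these equations as (A.3).

Conversely, let $w$ satisfy them. The first says that the states of consecutive transitions match, from $q_{\rm in}$ to $q_{\rm out}$. Write $w=w'\sigma w''$, and suppose inductively that $w'$ is a run ending with queue $u$. Then $\diamond\,\mathrm{wr}(w')=\mathrm{rd}(w')u$. Cancelling in the second equation gives

$$u\,\mathrm{wr}(\sigma w'')=\mathrm{rd}(\sigma)\,\mathrm{rd}(w'')\,\diamond .$$

Since $u$ is non-empty and $|\mathrm{rd}(\sigma)|\le1$, the word $\mathrm{rd}(\sigma)$ is a prefix of $u$. So $w'\sigma$ is a run. Hence $w$ is a run, and the same cancellation shows that its final queue is $\diamond$. ∎

*Encoding.* Identify $\Gamma$ with $\{1,\dots,B-1\}$. For a letter $\gamma$, let $\varphi_\gamma(v)=(v+\gamma)/B$, which maps $[0,1]$ into itself. For a word $u$, let $\varphi_u$ apply the maps of its letters from left to right.

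The base $B$ digits of $\varphi_u(0)$ are the letters of $u$ in reverse order, and none is zero. Distinct words of length at most $k$ therefore give values at least $B^{-k}$ apart. Define

$$y^\circ=\big(\varphi_{u_1}(0),0,\varphi_{u_2}(0),0\big),\qquad \Phi_\sigma(y)=\big(\varphi_{g_i(\sigma)}(y_i)\big)_{i=1}^4,$$

$$\Delta(y)=\tfrac12\big(y_1-\varphi_{v_1}(y_2)\big)^2+\tfrac12\big(y_3-\varphi_{v_2}(y_4)\big)^2\in[0,1].$$

For a non-empty word $w$, let $y(w)$ be the result of applying the maps $\Phi_\sigma$ along $w$ to $y^\circ$. Let $j(w)$ be the number of occurrences of $\sigma_0$ in $w$.

Let $D\ge1$ bound all lengths $|g_i(\sigma)|$, and put $L=2B^{4D}$. The words in (A.3) have length at most $2D|w|$. Hence

$$\Delta(y(w))=0\ \text{ if $w$ solves (A.3)},\qquad \Delta(y(w))\ge L^{-|w|}\ \text{ otherwise}.\tag{A.4}$$

*Parameters.* Choose a rational $\tau\in(0,1/30]$, and then an integer $K\ge3$, such that

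$$L^\alpha<\tfrac32\ \text{ for }\ \alpha:=\log_2(1+6\tau),\qquad (1+2\tau)^K\ge16|\Sigma|.\tag{A.5}$$

This completes Environment 1. Its maps have degree at most two and rational coefficients. They preserve the cube, since $0\le e(1+b-e)\le e(2-e)\le1$. They also satisfy $d(S_{t+1})\le2d(S_t)$.

Put $\pi_0(\star)=\frac12+2\tau$, $\pi_0(\sigma)=(\frac12-2\tau)/|\Sigma|$ and $\rho=\tau/|\Sigma|$. All these choices are effective in a program for $W$.

Under any policy within $\rho$ of $\pi_0$, conditionally on the past,

$$\tfrac12+\tau\le\mathbb P[A_t=\star]\le\theta,\qquad \frac1{4|\Sigma|}\le\mathbb P[A_t=\sigma]\le\frac1{2|\Sigma|},\tag{A.6}$$

where $\theta:=\frac12+3\tau=2^{\alpha-1}\le0.6$. We fix such a policy throughout Section A.3.

### A.3 Proof of main theorem

For $x_t\in(0,1)$, the clock obeys $1/x_{t+1}=1/x_t+1/(1-x_t)$. Consequently,

$$x_t\le\frac1{t+1}\ \text{ for all }x_0\in[0,1],\qquad tx_t\to1\ \text{ for }x_0\in(0,1).\tag{A.7}$$

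Define the residual $Q(w):=2^{-K|w|}+\Delta(y(w))$.

**Lemma 3.** *Suppose the actions before time $t$ end with $\star\,w\,\star^k$, where $w\in\Sigma^*$ is non-empty and $k\ge0$. Let $r=t-k-1$ be the time of the last letter of $w$. Then*

$$e_t\le2^kx_r,\qquad e_t\le2^{-j(w)}\frac{x_r}{x_r+Q(w)}.\tag{A.8}$$

*If moreover $Q(w)\le x_r$ and $\frac14\le2^kx_r\le1$, then $e_t>2^{-j(w)-4}$.*

**Proof.** The first star resets $(y,z,c)$. So at time $r+1$ the coordinates $e$ and $b$ equal

$$\bar e=2^{-j(w)}x_r/3,\qquad \bar b=1-(x_r+Q(w))/3.$$

The next $k$ steps multiply $e$ by the factors $1+\bar b^{2^i}-e_{r+1+i}$, for $0\le i<k$. Their product is at most

$$\prod_{i<k}\big(1+\bar b^{2^i}\big)=\sum_{i<2^k}\bar b^{\,i}\le\min\Big\{2^k,\frac1{1-\bar b}\Big\}.$$

This gives (A.8).

Under the additional assumptions, $1-\bar b^{2^i}\le2^i(1-\bar b)\le2^{i+1}x_r/3$ and $e_{r+1+i}\le2^ix_r/3$. The $i$-th factor is thus at least $2(1-2^{i-1}x_r)$. With $v=2^kx_r\in[\frac14,1]$, we get

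$$e_t\ge2^k\bar e\Big(1-\sum_{i<k}2^{i-1}x_r\Big)\ge2^{-j(w)}\,\frac v3\Big(1-\frac v2\Big)\ge\frac7{96}\,2^{-j(w)}>2^{-j(w)-4}.\qquad∎$$

**Lemma 4.** *For every $W$, every $s_0$ and every $t\ge1$, we have $\mathbb E[d(S_t)]\le10/\sqrt t$.*

**Proof.** Let $k$ be the number of consecutive stars at the end of $A_0,\dots,A_{t-1}$. If $k\le t/2$, then $A_{t-k-1}\in\Sigma$, and so $e_t\le2^kx_{t-k-1}\le2^{k+1}/t$. If $k>t/2$, then $2^{k+1}/t\ge1$. In both cases,

$$d(S_t)\le\min\{1,2^{k+1}/t\}\le(2^{k+1}/t)^{1/2}.$$

Since $\mathbb P[k=i]\le\theta^i$, it follows that

$$\mathbb E[d(S_t)]\le\sqrt{2/t}\,\sum_{i\ge0}(0.6\sqrt2)^i\le10/\sqrt t.\qquad∎$$

**Lemma 5.** *If all sections of $W$ are finite, the policy is uniformly goal reaching.*

**Proof.** Fix $h\in(0,1)$. Let $I$ be the set of pairs $(w,r)$, with $w$ non-empty and $r\ge|w|$, such that

$$2^{-j(w)}>h,\qquad r+1<\frac1{hQ(w)}.$$

Let $k_r$ be the least $k\ge0$ with $2^k\ge h(r+1)$. Let $E(w,r)$ be the event that $w$ is played with its last letter at time $r$ and is followed by $k_r$ stars. By (A.6),

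$$\mathbb P[E(w,r)]\le p(w,r):=(2|\Sigma|)^{-|w|}\big(h(r+1)\big)^{\alpha-1}.$$

Using $\sum_{1\le i\le X}i^{\alpha-1}\le X^\alpha/\alpha$, we obtain

$$\sum_{(w,r)\in I}p(w,r)\le\frac1{\alpha h}\sum_{w:\ 2^{-j(w)}>h}(2|\Sigma|)^{-|w|}Q(w)^{-\alpha}.\tag{A.9}$$

By (A.4) and (A.5), the non-solutions contribute at most $\sum_{\ell\ge1}(L^\alpha/2)^\ell\le3$ to the last sum. Only finitely many solutions occur in it, because $j(w)$ is bounded and the sections are finite. Thus (A.9) is finite. Its terms do not depend on $s_0$.

Let $T\ge1/h$, and suppose $d(S_t)>h$ for some $t\ge T$. Then $e_t>h$ by (A.7). The actions before time $t$ fall into one of three cases.

1. They have the form $w\star^k$, with $w\in\Sigma^*$ possibly empty. Then the first $T$ actions have this form too. This has probability at most $(T+1)\theta^T$.
2. They end with $\star\,w\,\star^k$ as in Lemma 3, and $r<T/2$. Then all actions at times in $[T/2,T)$ are stars. This has probability at most $\theta^{\lfloor T/2\rfloor}$.
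3. They end with $\star\,w\,\star^k$ as in Lemma 3, and $r\ge T/2$. Then (A.7) and (A.8) give $(w,r)\in I$ and $k\ge k_r$. So $E(w,r)$ occurs.

Therefore

$$\sup_{s_0}\mathbb P_{s_0}[\exists t\ge T\ \ d(S_t)>h]\le(T+1)\theta^T+\theta^{\lfloor T/2\rfloor}+\sum_{(w,r)\in I,\ r\ge T/2}p(w,r).\tag{A.10}$$

The right side tends to zero as $T\to\infty$.

Finally, $d(S_t)\le2^td(s_0)$. So for $T'\ge2^T/h$, a trajectory with $d(s_0)<1/T'$ stays within $h$ of the goal up to time $T$. Hence $R(h,T')$ is at most the left side of (A.10), and Lemma 1 applies. ∎

**Lemma 6.** *Let $x_0\in(0,1)$. There is $\ell_0$ such that every solution $w$ of (A.3) of length $\ell\ge\ell_0$ satisfies*

$$\mathbb P\big[N_{j(w)+4}<2^\ell\big]\le2^{1-\ell}.$$

**Proof.** Put $k=K\ell-2$, so that $Q(w)=2^{-k-2}$. By (A.7), for large $\ell$, every $r\in[2^k,2^{k+1})$ satisfies $2^{-k-2}\le x_r\le2^{-k}$.

This time interval contains $J=\lfloor2^k/(1+\ell+k)\rfloor$ disjoint blocks of $1+\ell+k$ steps. Call a block successful if its actions are $\star\,w\,\star^k$. By Lemma 3, each successful block ends in a state with $e>2^{-j(w)-4}$.

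By (A.6), a block is successful with conditional probability at least

$$p=(\tfrac12+\tau)^{k+1}(4|\Sigma|)^{-\ell},$$

whatever happened before it. So $N_{j(w)+4}$ stochastically dominates a binomial variable with parameters $J$ and $p$. By (A.5),

$$2^kp=\frac1{2(1+2\tau)}\left(\frac{(1+2\tau)^K}{4|\Sigma|}\right)^{\ell}\ge\frac{4^\ell}3.$$

For large $\ell$, this gives $Jp\ge4^\ell/(6(K+1)\ell)\ge2^{\ell+1}$. By Chebyshev's inequality, the binomial variable is below $Jp/2$ with probability at most $4/(Jp)\le2^{1-\ell}$. ∎

**Proof of Theorem 1.** Write $f(j)=\lim_i\tilde f(j,i)$, and take

$$W=\{(j,\tilde f(j+4,i)):j,i\in\mathbb N\}.$$

This set is computably enumerable and has finite sections. Lemmas 5 and 4 give claims 1 and 2.

For each $j$, the pair $(j,f(j+4))$ lies in $W$. The corresponding solution has length $\ell_j>j+f(j+4)$, so $\sum_j2^{1-\ell_j}<\infty$. By Lemma 6 and the Borel–Cantelli lemma, almost surely $N_{j+4}\ge2^{\ell_j}\ge f(j+4)$ for all large $j$. ∎

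### A.4 On computable convergence moduli

**Lemma 7.** *For a computable closed loop, the relation $R(h,T)>q$ is semi-decidable, uniformly in rational $h,q$, in $T$, and in the programs describing the loop.*

**Proof.** Put $\omega_t=1$ for $t\ge T$ and $\omega_t=(1/T-d(s_0))^+$ for $t<T$. The computable functions

$$\psi_H=\min\Big\{1,\ H\max_{t\le H}\omega_t\,(d(s_t)-h)^+\Big\}$$

increase with $H$ to the indicator of the event in (A.1). By monotone convergence, $R(h,T)=\sup_H\max_s\mathbb E_s[\psi_H]$. ∎

**Proof of Theorem 2.** Let $f(j)$ be the least $T$ with $R(2^{-j},T)\le2^{-j}$. It exists by Lemma 1. By Lemma 7 it is computable with a halting oracle, hence limit computable. The Borel–Cantelli lemma gives the claim. ∎

**Proof of Theorem 3.** Claim 1 is equivalent to the existence of a computable sequence $T(i)$ with

$$R(2^{-i},T(i))\le2^{-i}\quad\text{for all }i\ge1.\tag{A.11}$$

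Indeed, given a $2^{-i}$-envelope, search for $T$ with $\beta(1,T)<2^{-i}$ and $\beta(1/T,0)<2^{-i}$. Conversely, use (A.2) with $T_i=T(i+i')$, where $2^{-i'}\le\eta$.

*1 implies 2.* We use the usual summation along trajectories. From any state, with probability at least $1/2$, the set $\{d>2^{-i}\}$ is not visited at time $T(i)$ or later. Applying the strong Markov property at visit number $kT(i)+1$ gives, by induction, $\mathbb P_s[N_i>kT(i)]\le2^{-k}$. Hence $\mathbb E_s[N_i]\le2T(i)$, and

$$U_i(s):=\sum_{t\ge0}\mathbb E_s\big[(d(S_t)-2^{-i})^+\big]\le2T(i).$$

Let $i'\ge i$. Stopping at the first visit from time $T(i')$ on shows that the terms with $t\ge T(i')$ sum to at most $2^{-i'}\cdot2T(i)$. So $U_i$ is computable, uniformly in $i$. Put

$$\Lambda=\sum_{i\ge1}\frac{2^{-i}U_i}{T(i)},\qquad \kappa(v)=\sum_{i\ge1}\frac{2^{-i}(v-2^{-i})^+}{T(i)}.$$

Both are computable, $\kappa\in\mathcal K_\infty$, and $\Lambda(s)=\kappa(d(s))+\mathbb E_s[\Lambda(S_1)]$. Thus $\Lambda>0$ outside $\mathbb G$. By (2), a trajectory started in $\mathbb G$ almost surely stays there, so $\Lambda=0$ on $\mathbb G$.

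A sequence satisfying (A.11) always exists by Lemma 1. If it is not computable, the same series still converge uniformly and define continuous functions. This proves the last assertion of the theorem.

*2 implies 3.* Let $\Lambda\ge0$ be computable and vanish exactly on $\mathbb G$. Given $i$, search for $\mu$ such that

$$\min_s\max\{2^{-i}-d(s),\ \Lambda(s)-2^{-\mu}\}>0,\qquad \min_s\max\{d(s)-2^{-\mu},\ 2^{-i}-\Lambda(s)\}>0.$$

Such a $\mu$ exists by compactness. These conditions are semi-decidable and imply (3).

*3 implies 1.* It suffices to find $T(i)$ for large $i$. So assume the inequality in claim 3 holds on $\{d\le2^{-i}\}$. Then $\Lambda(S_t)$, stopped when $d(S_t)$ first exceeds $2^{-i}$, is a non-negative supermartingale. Put $\delta=2^{-\mu(\mu(i)+i+1)}$. By the maximal inequality and (3),

$$d(s)\le\delta\ \Rightarrow\ \mathbb P_s[\exists t\ \ d(S_t)>2^{-i}]\le2^{\mu(i)}\Lambda(s)\le2^{-i-1}.\tag{A.12}$$

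Search for $T\ge1/\delta$ with $\max_s\mathbb E_s[d(S_T)]<\delta2^{-i-1}$. The search ends, because this maximum is at most $h+R(h,T)$ for every $h>0$.

If $d(s_0)<1/T$, then (A.12) applies directly. Otherwise, use $\mathbb P[d(S_T)>\delta]\le2^{-i-1}$ and apply (A.12) at time $T$. Together these give $R(2^{-i},T)\le2^{-i}$.

*Deterministic loops.* Let $S_{t+1}=F(S_t)$ and $h=2^{-i}$. Search for a rational $\delta\in(0,h)$ and an integer $T$ such that

$$\max_sd(F^Ts)<\delta,\qquad \min_s\max\Big\{d(s)-\delta,\ h-\max_{t\le T}d(F^ts)\Big\}>0.\tag{A.13}$$

These conditions are semi-decidable. An envelope $\beta$ of a deterministic loop holds surely, so they are met once $\beta(\delta,0)<h$ and $\beta(1,T)<\delta$.

Since $F^t=F^T\circ F^{t-T}$, the first condition gives $d(F^ts)<h$ for all $s$ and all $t\ge T$. The second covers $t\le T$ when $d(s)\le\delta$. Hence $R(h,T')=0$ for $T'\ge\max\{T,1/\delta\}$, which gives (A.11). ∎

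**Proof of Corollary 1.** Work on the almost sure event that $N_j\ge f(j)$ for all large $j$.

Suppose a bound as in claim 1 holds. We may take $C$ to be an integer. Searching for $t$ with $C\gamma(t)<2^{-j}$ then gives a computable upper bound on $N_j$, which is impossible. A computable envelope would give such a bound, with $\gamma=\beta(1,\cdot)$, on an event of positive probability.

Claim 2 follows from claim 1 and Theorem 3. The proof of that theorem also shows that every computable $\Lambda\ge0$ vanishing exactly on $\mathbb G$ is computably sandwiched.

For claim 3, the sequence $j/\kappa(2^{-j})$ has a computable integer upper bound. Hence $\sum_t\kappa(d(S_t))\ge N_j\kappa(2^{-j})\ge j$ for all large $j$. ∎

**Proof of Theorem 4.** That the given maps preserve the cube is decidable by quantifier elimination. By Lemma 1, uniform goal reaching means

$$\forall i\ \exists T\quad R(2^{-i},T)\le2^{-i}.$$

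By Lemma 7, this is a $\Pi^0_3$ statement. For a single map, it is equivalent to the solvability of (A.13) for every $i$, which is $\Pi^0_2$.

For hardness, consider a statement $\forall j\,\exists m\,\forall i\ P(j,m,i)$ with a decidable predicate $P$. Put

$$W=\{(j,m):\ \forall m'\le m\ \exists i\ \neg P(j,m',i)\}.$$

This set is computably enumerable. Its sections are all finite exactly when the statement is true. Build Environment 1 and $\pi_0$ from $W$. The mean bound holds by Lemma 4.

If the statement is true, Lemma 5 gives uniform goal reaching. If it is false, then for some $j$ there are arbitrarily long solutions with $j(w)=j$. Lemma 6 then gives $N_{j+4}=\infty$ almost surely for $x_0\in(0,1)$. So no $\eta$-envelope with $\eta<1$ exists. ∎

**Proof of Proposition 1.** Let $M$ bound the density, let $P$ be the transition operator, and let $\chi$ be the indicator of $\mathbb S\setminus\mathbb G$. For $t\ge1$, the law of $S_t$ has density at most $M$. Hence

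$$P^t\chi(s)\le R(h,t)+M\operatorname{vol}\{0<d\le h\}.$$

Letting $t\to\infty$ and then $h\to0$ shows that $P^t\chi\to0$ uniformly.

On $L^2(\mathbb S)$, the operator $P$ is Hilbert–Schmidt and therefore compact. The space splits into two closed invariant subspaces. The first is finite-dimensional and carries the eigenvalues of modulus at least one. On the second, the spectral radius is below one.

Since $P^t\chi\to0$, the component of $\chi$ in the first subspace is zero. Thus $\|P^t\chi\|_2$ decays exponentially. So does $\sup_sP^{t+1}\chi(s)\le M\|P^t\chi\|_2$. Summing over times from $T$ on finishes the proof. ∎

## References

- Ahmadi, A. A., M. Krstić and P. A. Parrilo (2011). A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. *IEEE CDC-ECC*.
- Blondel, V. D., O. Bournez, P. Koiran and J. N. Tsitsiklis (2001). The stability of saturated linear dynamical systems is undecidable. *J. Comput. Syst. Sci.* 62.
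- Bolychev, A., G. Malaniya, G. Yaremenko, A. Krasnaya and P. Osinenko (2025). A universal policy wrapper with guarantees. arXiv:2505.12354.
- Bolychev, A., G. Malaniya, S. Ibrahim and P. Osinenko (2026). An agency-transferring model-free policy enhancement technique. arXiv:2606.09825.
- Braverman, M., A. Grigo and C. Rojas (2012). Noise vs computational intractability in dynamics. *ITCS*.
- van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. *Israel J. Math.* 85.
- Gamarnik, D. (2002). Computing stationary probability distributions and large deviation rates for constrained random walks. The undecidability results. arXiv:math/0204268.
- Goldschmidt, R. E. (1964). *Applications of division by convergence*. Master's thesis, MIT.
- Kaminski, B. L. and J.-P. Katoen (2015). On the hardness of almost-sure termination. *MFCS*.
- Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131.
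- Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.
- Kordabad, A. B., R. Majumdar, H. J. Motwani and S. Soudjani (2025). On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194.
- Liu, J. and M. Fitzsimmons (2026). A globally asymptotically stable planar homogeneous polynomial vector field with no polynomial Lyapunov function. arXiv:2607.16171.
- Malaniya, G., A. Bolychev, G. Yaremenko, A. Krasnaya and P. Osinenko (2025). Multi-CALF: a policy combination approach with statistical guarantees. arXiv:2505.12350.
- Manna, Z. (1974). *Mathematical Theory of Computation*. McGraw-Hill.
- Osinenko, P., G. Yaremenko, G. Malaniya, A. Bolychev and A. Gepperth (2024). An agent design with goal reaching guarantees for enhancement of learning. arXiv:2405.18118.
- Osinenko, P. and G. Yaremenko (2025). Some remarks on stochastic converse Lyapunov theorems. arXiv:2506.06053.
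- Paterson, M. S. (1970). Unsolvability in $3\times3$ matrices. *Stud. Appl. Math.* 49.
- Post, E. L. (1946). A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.* 52.
- Radó, T. (1962). On non-computable functions. *Bell Syst. Tech. J.* 41.
- Shevchenko, I. O., J. Liu and X. Liu (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.
- Shoenfield, J. R. (1959). On degrees of unsolvability. *Ann. of Math.* 69.
- Specker, E. (1949). Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symb. Log.* 14.
- Teel, A. R., J. P. Hespanha and A. Subbaraman (2014). A converse Lyapunov theorem and robustness for asymptotic stability in probability. *IEEE Trans. Autom. Control* 59.
- V'yugin, V. V. (1998). Ergodic theorems for individual random sequences. *Theoret. Comput. Sci.* 207.
- Zhao, Y., T. Zhao and T. Gan (2026). Limits of polynomial converse Lyapunov theory: global nonexistence and exponential degree complexity. arXiv:2612.03890.
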